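# Central limit theorems for the number of relevant hyperplanes of a Tukey region

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tukey region of $n$ points in $\mathbb R^p$ is determined by the hyperplanes that pass through $p$ of the points and cut off exactly $k$ others. These relevant hyperplanes are the $k$-facets of discrete geometry. We find the fluctuations of their number for an i.i.d. sample, when $p$ is fixed and $k/n$ stays away from $0$ and $1$. The density is assumed to be either positive, smooth and rapidly decreasing, or uniform on a convex body (smooth and strictly convex if $p>2$). The number is asymptotically normal in every dimension. For $p>2$ its variance has order $n^{2p-3}$. In the plane the variance has order $n\log n$, with an explicit constant, and the counts at different levels are logarithmically correlated. The results cover halving lines, halving hyperplanes and $k$-sets.

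## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^p$ be in general position. The Tukey depth of a point is the smallest fraction of the data in a closed halfspace containing it. The points of depth at least $\kappa$ form the Tukey region $\mathcal D(\kappa)$. Call an open halfspace *observational* if its boundary passes through $p$ observations, and put
$$e_k=\#\{\text{observational halfspaces containing exactly } k \text{ observations}\}.$$
For $k=\lceil n\kappa\rceil-1$ the boundaries of these halfspaces are the *relevant hyperplanes* of $\mathcal D(\kappa)$. If $2k=n-p$, they are the halving hyperplanes, each counted twice. A related quantity is the number $a_k$ of *$k$-sets*, the sets of $k$ observations that a hyperplane can separate from the rest.

Liu, Mosler and Mozharovskyi (2019), hereafter LMM, compute $\mathcal D(\kappa)$ by listing relevant hyperplanes and intersecting the corresponding halfspaces. Fojtík et al. (2022) examine when the list is complete. LMM identify the length of the list as the quantity that governs the speed of their method, and they study it by simulation. This paper determines its limit distribution.

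In the worst case, even the order of $e_k$ is a long-standing problem; see Dey (1998) and the recent preprint OpenAI (2026). For random samples, the closest earlier work concerns the mean. Bárány and Steiger (1994) showed that it is $O(n^{p-1})$ for spherically symmetric distributions and for uniform distributions on planar convex bodies. Leroux and Rademacher (2023) obtained $O(n(k+1)^{1/4})$ for all planar distributions that give no mass to lines. Central limit theorems are known for the convex hull, $k=0$ (Groeneboom, 1988; Reitzner, 2005; Bárány and Vu, 2007). They use the near independence of distant parts of the hull. When $k$ is proportional to $n$, the status of each hyperplane depends on a positive fraction of the sample. We know of no earlier variance asymptotics or limit law in this range.

We prove both, under the assumption stated below. For example, the number of halving lines of a bivariate normal sample of even size is asymptotically normal, with
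$$\text{mean}\sim \frac n{\sqrt2},\qquad \text{variance}\sim\frac{3-2\sqrt2}{\pi}\,n\log n .$$
The logarithm arises as follows. Two sample quantile hyperplanes at the same level and at an angle $\alpha\ge 1/n$ pass through the same observation with probability of order $1/(n\alpha)$. This singularity is integrable over the directions only if $p>2$.

The planar phenomenon has relatives elsewhere. The quantile line moves like the tagged particle of Harris (1965). The norming $\sqrt{n\log n}$ occurs for planar random walks in random scenery (Bolthausen, 1989), and the correlations resemble those of random matrix eigenvalues (Gustavsson, 2005). None of these results is used in the proofs.

Section 2 states the theorems. Section 3 bounds the correlations between directions. Section 4 treats the plane, Section 5 treats $p>2$, and Section 6 concludes.

We close this section with the standing assumption and some notation. The observations are i.i.d. with law $P$ and density $f$, the dimension $p\ge2$ is fixed, and one of the following holds.

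* **(F1)** $f$ is positive and $C^\infty$, and $f$ and all its derivatives decrease faster than any power of $|x|$.
* **(F2)** $P$ is uniform on a convex body $K$. If $p>2$, then $K$ is strictly convex and has a $C^\infty$ boundary.

Fix $\varepsilon>0$ and call a level $k$ *central* if $\varepsilon n\le k\le(1-\varepsilon)n$. For $u\in S^{p-1}$ and $0<s<1$, let $H=H(u,s)=\{x:u^\top x>q(u,s)\}$ be the halfspace with $P(H)=s$. Put $g_H=\int_{\partial H}f$. Let $Y_1,\dots,Y_p$ be independent with density $f/g_H$ on $\partial H$. Write $E_H$ for their expectation and $\bar y_H=E_HY_1$. With $\Delta$ denoting the $(p-1)$-volume of a simplex, define
$$w_H=\tfrac1p\,g_H^{p-1}E_H\Delta(Y_1,\dots,Y_p),\qquad h_H(y)=g_H^{p-1}E_H\Delta(y,Y_2,\dots,Y_p),\quad y\in\partial H .$$
Replacing a vertex by $y$ multiplies $\Delta$ by the modulus of the corresponding barycentric coordinate of $y$. These moduli sum to at least one, and to more than one if $y$ is outside the simplex. Hence
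$$h_H(y)>w_H. \tag{1}$$
Finally, $\omega(y)=1+|y|$. Positive constants $c,C$ may depend on $P$, $\varepsilon$ and the order of the moment under study.

## 2 Limit laws for the number of relevant hyperplanes

The Blaschke–Petkantschin formula gives the classical expression for the mean. For central $k$,
$$Ee_k=\frac{n!}{(n-p)!}\binom{n-p}{k}\int_{S^{p-1}}\!\int_0^1 w_{H(u,s)}\,s^k(1-s)^{n-p-k}\,ds\,du\ \sim\ n^{p-1}\int_{S^{p-1}}w_{H(u,k/n)}\,du .$$
For normal data with $p=3$, $\kappa=0.1$ and $n=5120$, the right side is $2.93\cdot10^6$. This agrees with the corresponding entry in Table 4 of LMM.

**Theorem 1.** *Let $p=2$ and assume (F1) or (F2). With $H=H(u,\kappa)$, put*
$$v(\kappa)=2\int_{S^1}f(\bar y_H)\Bigl(E_H|Y_1-\bar y_H|-\tfrac12E_H|Y_1-Y_2|\Bigr)^2du>0 .$$
*Uniformly over central levels $k,l$,*
$$\operatorname{Cov}(e_k,e_l)=v(k/n)\,n\Bigl(\log\frac n{1+|k-l|}+\log\frac n{1+|n-2-k-l|}\Bigr)+o(n\log n).$$
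*For central levels $k_1(n),\dots,k_m(n)$, the vector $\bigl((e_{k_i}-Ee_{k_i})/\sqrt{n\log n}\bigr)_{i\le m}$ converges to a centered normal law whenever its covariance matrix converges, and the limit law has the limiting covariance matrix. In particular, $(e_k-Ee_k)/\sqrt{\operatorname{Var}e_k}\to N(0,1)$ in distribution for every central sequence $k(n)$.*

Positivity of $v$ follows from (1). In the plane $a_k=e_{k-1}$, so the theorem covers $k$-sets. Three special cases are worth recording.

* For normal data, $v(\kappa)=\frac2\pi(3-2\sqrt2)e^{-z^2/2}$, where $z$ is the standard normal $\kappa$-quantile.
* For uniform data on any planar convex body, a chord of length $\ell$ contributes $\ell^2/(6|K|)$ to $Ee_k/n$ and $\ell^2/(72|K|)$ to $v$. Hence $\operatorname{Var}e_k\sim\frac1{12}Ee_k\log n$ if $k/n\to\kappa\in(0,1/2)$.
* If $k/n\to\kappa\in(0,1/2)$ and $|k-l|=n^{\vartheta+o(1)}$ with $0\le\vartheta<1$, the correlation of $e_k$ and $e_l$ tends to $1-\vartheta$.

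**Theorem 2.** *Let $p>2$, assume (F1) or (F2), and let $k/n\to\kappa\in(0,1)$. There is a centered function $\psi_\kappa\in L^2(P)$, not almost surely zero, such that*
$$e_k-Ee_k=n^{p-2}\sum_{j=1}^n\psi_\kappa(X_j)+o_{L^2}(n^{p-3/2}),\qquad a_k=e_k+o_{L^2}(n^{p-3/2}).$$
*It is determined by $\int\psi_\kappa\chi\,dP=L_\kappa(\chi)$ for all bounded continuous $\chi$ with $\int\chi\,dP=0$, where*
$$L_s(\chi)=\int_{S^{p-1}}\Bigl(E_H\bigl[(h_H(Y_1)-w_H)\chi(Y_1)\bigr]-\partial_sw_H\int_H\chi\,dP\Bigr)du,\qquad H=H(u,s).$$
*Consequently $e_k$ and $a_k$ have variance asymptotic to $n^{2p-3}\int\psi_\kappa^2\,dP$, and they are asymptotically normal, jointly for finitely many levels.*

## 3 A bound on the correlations

### 3.1 Halfspaces

Let $\mathcal H=\{H(u,s):\varepsilon/2\le s\le1-\varepsilon/2\}$. By the Vapnik–Chervonenkis inequality, all halfspaces at central levels belong to $\mathcal H$ outside an event of exponentially small probability. All our counts are polynomially bounded, so we may restrict them to $\mathcal H$.

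On $\mathcal H$, the function $q$ is $C^1$, with
$$dq=\bar y_H^\top du-ds/g_H. \tag{2}$$
Here $g_H$ lies between positive constants, and $\bar y_H$ stays in a compact subset of the interior of the support. The functions $w$ and $h$ are continuous, and $w$ is Lipschitz in $s$. If $p>2$, then $\partial_sw$ is continuous, and the derivatives of $h_H$ along $\partial H$ are bounded, uniformly in $H$, on compact subsets of the interior of the support. Under (F1) these facts follow by differentiating under the integral sign. Under (F2) they follow from the regularity of the sections of $K$, using polar coordinates about $y$ for $h_H(y)$. We also use $\Delta(y_1,\dots,y_p)\le C\prod_l\omega(y_l)$.

For $H=H(u,s)$ and $H'=H(u',s')$ in $\mathcal H$ define
$$\rho^+=|u-u'|+|s-s'|,\qquad \rho^-=|u+u'|+|s+s'-1|,\qquad\rho=\min(\rho^+,\rho^-).$$
Let $\alpha\in[0,\pi/2]$ be the angle between the two boundaries. By (2) and the decay of $f$,
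$$P(H\triangle H')\le C\rho^+,\qquad P(H\triangle H'^c)\le C\rho^-,\qquad \rho\ge c\alpha,\qquad \rho\le C\alpha\,\omega(y)\ \text{ for }y\in\partial H\cap\partial H'. \tag{3}$$
For $H_1,\dots,H_m\in\mathcal H$ with distinct boundaries we write $\rho_{ij}^\pm$, $\rho_{ij}$, $\alpha_{ij}$, $g_i$, and $\rho_i=\min(1,\min_{j\ne i}\rho_{ij})$.

**Proposition 1.** *Let $F$ be constant on each open cell of the arrangement $\partial H_1,\dots,\partial H_m$. Its boundary values from either side of $\partial H_i$ satisfy*
$$\int_{\partial H_i}|F|\,\omega f\le C\rho_i^{-1/2}\|F\|_{L^2(P)} .$$

**Proof:** Let $\nu=\omega f\,dy$ on $\partial H_i$. Let $r_0(y)$ be the largest $r\le1$ such that $f\ge f(y)/2$ on the open ball of radius $r$ about $y$. Let $r(y)$ be the minimum of $r_0(y)$ and the distances from $y$ to the other hyperplanes. We claim that
$$\nu\{r\le t\omega\}\le Ct/\rho_i,\qquad t>0. \tag{4}$$

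Under (F1), $f(y)/r_0(y)\le f(y)+2\sup_{|x-y|\le1}|\nabla f(x)|$, so $\nu\{r_0\le t\omega\}\le t\int\omega^2f/r_0\le Ct$. Under (F2), shrink the section $K\cap\partial H_i$ towards its centroid by the factor $1-t$. The result is at distance at least $ct$ from $\partial K$, which gives the same bound.

On $\partial H_i$, the signed distance to $\partial H_j$ is an affine function. By (2), its coefficient vector has norm at least $c\rho_{ij}$. In a ball of radius $M\ge1$ about the origin, the set where its modulus is at most $t'$ therefore has $(p-1)$-volume at most $CM^{p-1}t'/\rho_{ij}$. Summing over dyadic shells proves (4).

Now let $S\subset\partial H_i$ be a facet of a cell $G$. By (4), $r/\omega\ge c\rho_i\nu(S)$ on at least half of $S$, measured by $\nu$. The normal segments of length $r(y)$ over $S$ lie in $G$. Hence
$$P(G)\ge\tfrac12\int_Srf\ge c\rho_i\,\nu(S)^2 .$$
Summing over the at most $2^m$ cells completes the proof. $\Box$

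### 3.2 A formula for the moments

Let $U=S^{p-1}$ if $p>2$, and $U=\{(\cos\theta,\sin\theta):0\le\theta<\pi\}$ if $p=2$. Let $A_k$ count the observational halfspaces in $\mathcal H$ that have normal in $U$ and contain $k$ observations.

For almost every $u$ there is a unique halfspace $H_k(u)$ with normal $u$ that contains $k$ observations and has an observation $X^{(k)}(u)$ on its boundary. For a continuous weight $\beta_H(y)=O(\omega(y))$ put
$$B_k(\beta)=n^{p-1}\int_U\beta_{H_k(u)}\bigl(X^{(k)}(u)\bigr)\,1\{H_k(u)\in\mathcal H\}\,du .$$
We call $Z_k=\sigma A_k+B_k(\beta)$, with $\sigma\in\{0,1\}$, *balanced* if $\sigma w_H+E_H\beta_H(Y_1)=0$ for all $H\in\mathcal H$. Its *charge* is $\gamma_H=\sigma h_H+\beta_H$. The basic example is $A_k-B_k(w)$, with charge $h_H-w_H$.

Fix central levels $k_1,\dots,k_m$ and halfspaces $H_i=H(u_i,s_i)$. Put $k_0=n$ and $\xi_i=k_i-ns_i$. For $t\in\mathbb T^{m+1}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\tau=t_0+\sum_{i\ge1}t_i1_{H_i}$ and
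$$\langle F\rangle=\frac{n!\,e^n}{n^n(2\pi)^{m+1}}\int_{\mathbb T^{m+1}}F(t)\exp\Bigl(-\mathrm i\sum_{j=0}^mk_jt_j+n\int(e^{\mathrm i\tau}-1)\,dP\Bigr)dt. \tag{5}$$
Note that $n!e^n/n^n\sim\sqrt{2\pi n}$. Regard the sample as a Poisson process conditioned on its size. Fourier inversion gives
$$\frac{n!}{(n-r)!}\Pr\bigl(\text{each }H_i\text{ contains }k_i\text{ of }y_1,\dots,y_r,X_{r+1},\dots,X_n\bigr)=n^r\Bigl\langle\prod_{l\le r}e^{\mathrm i\tau(y_l)}\Bigr\rangle. \tag{6}$$

We need $E[Z_{k_1}\cdots Z_{k_m}]$ for balanced $Z$ in two situations:
$$m\le2,\qquad\text{or}\qquad p=2\text{ and }\sigma=0. \tag{7}$$
Expand each factor as a sum over the observations on its hyperplane, and sort the terms by the observations that the factors share. Apply (6), and pass from points to hyperplanes by the coarea formula. The equations $u^\top y_l=q$, $l\le p$, have Jacobian $(p-1)!\,\Delta$ with respect to $(u,q)$. The equations of a point lying on two hyperplanes have normal Jacobian $\sin\alpha$ with respect to that point. Also $|dq_i|=d\xi_i/(ng_i)$. The result is
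$$E[Z_{k_1}\cdots Z_{k_m}]=n^{m(p-1)}\int_{U^m}R\,du_1\cdots du_m+O(\sigma n^{p-1}),\qquad R=\sum_{\mathcal P}R_{\mathcal P}+R'. \tag{8}$$

The sum runs over the partitions $\mathcal P$ of $\{1,\dots,m\}$. A singleton stands for a factor that shares no observation, and a larger block for factors that share exactly one. We have
$$R_{\mathcal P}=\int\Bigl\langle\prod_{b\in\mathcal P}\Gamma_b\Bigr\rangle\prod_{i\text{ free}}d\xi_i ,$$
where the integral is restricted to $H_1,\dots,H_m\in\mathcal H$ and the terms are defined as follows.

For a singleton $\{i\}$, the index $i$ is free and
$$\Gamma_i(t)=E_{H_i}\Bigl[\frac\sigma p\,g_i^{p-1}\Delta(Y_1,\dots,Y_p)\prod_{l\le p}e^{\mathrm i\tau(Y_l)}+\beta_{H_i}(Y_1)e^{\mathrm i\tau(Y_1)}\Bigr].$$
Balance means exactly that $\Gamma_i(0)=0$.

In a larger block $b$, choose any two indices $i,j$ to be free. Then
$$\Gamma_b(t)=\frac1{ng_ig_j\sin\alpha_{ij}}\int_{\partial H_i\cap\partial H_j}e^{\mathrm i\tau(y)}\prod_{l\in b}\gamma_l(y,t)\,f(y)\,dy,$$
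$$\gamma_l(y,t)=\beta_{H_l}(y)+\sigma g_l^{p-1}E_{H_l}\bigl[\Delta(y,Y_2,\dots,Y_p)\,e^{\mathrm i\tau(Y_2)+\dots+\mathrm i\tau(Y_p)}\bigr].$$
Thus $\gamma_l(y,0)=\gamma_{H_l}(y)$. For $p=2$ the integral is evaluation at the intersection point, and the remaining lines of the block are drawn through that point.

The term $R'$ occurs only for $m=2$, $\sigma=1$, $p>2$. It collects pairs of observational hyperplanes that share $r$ observations, $2\le r\le p-1$. Each shared point contributes an integral over $\partial H_1\cap\partial H_2$ with the factor $1/(n\sin\alpha_{12})$. Pairs sharing all $p$ observations contribute at most $2Ee_{k_1}$, which is the error term in (8).

### 3.3 The bound

Let $D_{ij}^\pm$ be the value of $1+n\rho_{ij}^\pm$ at $s_i=k_i/n$, $s_j=k_j/n$. Put
$$D_{ij}=\min(D_{ij}^+,D^-_{ij}),\qquad D_i=\min\bigl(n,\min_{j\ne i}D_{ij}\bigr),\qquad\delta_i=\min\bigl(n,\min_{j<i}D_{ij}\bigr).$$
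These numbers do not depend on $\xi$. We measure the size of $\xi$ by
$$\Xi=\max\Bigl(\max_i\frac{|\xi_i|}{\sqrt n},\ \max_{i\ne j,\,\pm}\frac{|\xi_i\mp\xi_j|}{(1+n\rho_{ij}^\pm)^{1/2}}\Bigr).$$
Since $|1+n\rho_{ij}^\pm-D_{ij}^\pm|\le|\xi_i\mp\xi_j|$, we have
$$(1+\Xi)^{-1}D_{ij}^\pm\le1+n\rho_{ij}^\pm\le(1+\Xi)^2D_{ij}^\pm. \tag{9}$$

**Proposition 2.** *Let $F(t)$ be the integral of a product of boundedly many factors $e^{\mathrm i\tau(y_l)}$ against a signed measure of total variation $\|F\|$. For every $N$ and every $I\subset\{1,\dots,m\}$,*
$$\Bigl|\Bigl\langle F\prod_{i\in I}\Gamma_i\Bigr\rangle\Bigr|\le C_N\|F\|\,(1+\Xi)^{-N}\prod_{i\in I}D_i^{-1/2}\prod_{i=1}^m\delta_i^{-1/2}.$$

**Proof:** Put $Q(t)=\int|e^{\mathrm i\tau}-1|^2dP$. We first prove a lattice form of local nondeterminism, in the sense of Pitt (1978).

Across $\partial H_m$, the function $e^{\mathrm i\tau}-1$ has a jump of modulus $|e^{\mathrm it_m}-1|$. Proposition 1, applied on both sides, gives $\rho_m|e^{\mathrm it_m}-1|^2\le CQ(t)$.

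In $\tau$, replace $1_{H_m}$ by $1_{H_j}$, by $1-1_{H_j}$ or by $0$, according as $\rho_m$ equals $\rho^+_{mj}$, $\rho_{mj}^-$ or $1$. (The last choice also works whenever $\rho_m\ge c$.) We obtain a function $\tau'$ built from $H_1,\dots,H_{m-1}$, with coefficients $t'$ and corresponding functional $Q'$. By (3), $\int|e^{\mathrm i\tau}-e^{\mathrm i\tau'}|^2dP\le C\rho_m|e^{\mathrm it_m}-1|^2$. Therefore
$$Q(t)\ge c\bigl(Q'(t')+\rho_m|e^{\mathrm it_m}-1|^2\bigr). \tag{10}$$
The map $t\mapsto(t',t_m)$ preserves Haar measure. Induction yields
$$\int e^{-cnQ(t)}dt\le Cn^{-1/2}\prod_{i=1}^m\bigl(1+n\min(1,\min_{j<i}\rho_{ij})\bigr)^{-1/2}. \tag{11}$$

Next choose a real vector $t^*$ according to the term that attains $\Xi$. Its function $\tau^*$ is, up to sign, one of
$$\frac{1_{H_i}}{\sqrt n},\qquad\frac{1_{H_i}-1_{H_j}}{(1+n\rho_{ij}^+)^{1/2}},\qquad\frac{1_{H_i}+1_{H_j}-1}{(1+n\rho^-_{ij})^{1/2}} .$$
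The sign is chosen so that $\sum_jk_jt_j^*-n\int\tau^*dP=\Xi$. We have $|\tau^*|\le1$ and $n\int(\tau^*)^2dP\le C$.

The integrand in (5) is entire and periodic, so we may replace $t$ by $t-\mathrm it^*$. The real part of the exponent becomes
$$-\Xi+n\int(e^{\tau^*}-1-\tau^*)\,dP-n\int e^{\tau^*}(1-\cos\tau)\,dP\ \le\ C-\Xi-cnQ(t).$$
After the shift, $|F|\le C\|F\|$ and $|\Gamma_i|\le C$. Since $\Gamma_i(0)=0$, we also have $|\Gamma_i|\le C\int_{\partial H_i}|e^{\mathrm i\tau+\tau^*}-1|\,\omega f$. With Proposition 1 this gives
$$|\Gamma_i(t-\mathrm it^*)|\le C\bigl(1+\sqrt{nQ(t)}\bigr)(1+n\rho_i)^{-1/2}. \tag{12}$$
Now integrate using (11). Passing to $D_i$ and $\delta_i$ by (9) costs a power of $1+\Xi$, which $e^{-\Xi}$ absorbs. $\Box$

**Proposition 3.** *In both situations (7),*
$$|R_{\mathcal P}|\le C\prod_{i=1}^mD_i^{-1/2},\qquad|R'|\le\frac C{D_{12}}\sum_{r=2}^{p-1}(n\alpha_{12})^{1-r}.$$
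*If $i\neq j$ lie in the same block of $\mathcal P$, the factor $(D_iD_j)^{-1/2}$ may be replaced by $D_{ij}^{-1}$.*

**Proof:** Consider a block $b$ with free indices $i,j$, and put $\Lambda_{ij}=n\alpha_{ij}/(n\rho_{ij})^2$. By (3), $\omega\ge c\rho_{ij}/\alpha_{ij}$ on $\partial H_i\cap\partial H_j$. The decay of $f$ then gives $\|\Gamma_b\|\le C\Lambda_{ij}$. Moreover, by (3) and (9),
$$\Lambda_{ij}\le\frac C{n\rho_{ij}}\le\frac C{n\alpha_{ij}},\qquad\Lambda_{ij}\le C\,\frac{(1+\Xi)(1+\Lambda_{ij})}{D_{ij}},\qquad\int\Lambda_{ij}\,d\xi_j\le C. \tag{13}$$

Number the indices so that the free ones come first, and apply Proposition 2 with $I$ the set of singletons. Each singleton yields $D_i^{-1/2}$. Each index that is not free yields $\delta_i^{-1/2}\le D_i^{-1/2}$. Each free pair yields $D_{ij}^{-1}\le(D_iD_j)^{-1/2}$, by the middle part of (13).

It remains to show that the other factors have a bounded integral. For free $i$ let $\zeta_i=\xi_i\mp\xi_j$, where $j<i$ and the sign attain $\delta_i$. If $\delta_i=n$, let $\zeta_i=\xi_i$. By (9), $|\zeta_i|\le(1+\Xi)^2\sqrt{\delta_i}$. For large $N$ the remaining integrand is therefore at most
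$$C\prod_{i\text{ free}}\delta_i^{-1/2}\bigl(1+|\zeta_i|/\sqrt{\delta_i}\bigr)^{-2}\prod_{\text{free pairs}}(1+\Lambda_{ij}).$$
Each factor of the first product is at most one and has a bounded integral in $\xi_i$. Integrate in decreasing order of the indices and use the last part of (13).

In $R'$, the term with $r$ shared points has $\|F\|\le C\Lambda_{12}^r\le C(n\alpha_{12})^{1-r}\Lambda_{12}$. The same argument applies to it. $\Box$

## 4 The planar case

Let $p=2$ and write $u_i=(\cos\theta_i,\sin\theta_i)$. Let $Z$ be balanced with charge $\gamma$, assume (7), and put
$$V(\theta,s)=f(\bar y_H)\,\gamma_H(\bar y_H)^2/g_H^2,\qquad H=H((\cos\theta,\sin\theta),s).$$

Consider a perfect matching $\mathcal M$ of $\{1,\dots,m\}$. In each pair $b=\{i,j\}$, $i<j$, call $i$ the leader and write $\alpha_b=\alpha_{ij}$. Given $\eta>0$, say that $(\theta_1,\dots,\theta_m)$ is *regular* for $\mathcal M$ if the angles of the leaders are at distance at least $\eta$ from each other and from $\{0,\pi\}$, and if every pair satisfies
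$$(1+|k_i-k_j|)\frac{\log n}n\le\alpha_b\le\frac1{\log n}.$$

**Proposition 4.** *For fixed $\eta$, uniformly over central levels and regular angles,*
$$R\prod_{b\in\mathcal M}n\alpha_b=\prod_{i\text{ leader}}V(\theta_i,k_i/n)+o(1).$$

**Proof:** Constants may depend on $\eta$. By compactness it suffices to consider sequences along which all $\theta_i$ and $k_i/n$ converge and the signs of the differences $\theta_j-\theta_i$ are constant. Denote the limiting halfspace of the pair $b$ by $H^b$.

For $b=\{i,j\}$, the numbers $D_i$, $D_j$ and $D_{ij}$ have order $n\alpha_b=o(n)$. For indices in different pairs, $D_{il}$ has order $n$. By the last statement of Proposition 3, a partition with a block that meets two pairs contributes $o(1)$. In the remaining partitions, each pair is either a block or is split into two singletons.

For $b=\{i,j\}$ substitute $\xi_i=\sqrt n\,x_b$ and $\xi_j-\xi_i=\sqrt{n\alpha_b}\,z_b$. In (5) substitute
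$$\tau=\frac1{\sqrt n}\Bigl(\lambda_0+\sum_b\lambda_b1_{H_i}\Bigr)+\sum_b\frac{\lambda_b'}{\sqrt{n\alpha_b}}\,(1_{H_j}-1_{H_i}),$$
taking the torus coordinates $t_0$, $t_i+t_j$, $t_j$ in $[-\pi,\pi]$.

Number the leaders first. Proposition 2 and (13) then give an integrable majorant in $(x,z)$. For fixed $(x,z)$, (10) gives $nQ\ge c(|\lambda|^2+|\lambda'|^2)$. Together with (12), which also holds for $t^*=0$, this gives an integrable majorant in $(\lambda,\lambda')$. We may therefore take limits under both integrals.

Fix $(x,z,\lambda,\lambda')$. Then $s_j-s_i=o(\alpha_b)$. By (2), the point $\partial H_i\cap\partial H_j$ tends to $\bar y_{H^b}$. The double wedge $W_b=H_i\triangle H_j$ satisfies
$$P(W_b)/\alpha_b\to v_b:=\int_{\partial H^b}|y-\bar y_{H^b}|\,f(y)\,dy>0 .$$
Different pairs are transversal. So for $b'\ne b$ we have $P(W_b\cap W_{b'})=O(\alpha_b\alpha_{b'})$, and $W_{b'}$ cuts a segment of length $O(\alpha_{b'})$ from each line of the pair $b$.

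Since $\sup|\tau|\to0$, the exponent in (5) tends to
$$-\mathrm i\sum_b(\lambda_bx_b+\lambda_b'z_b)-\frac12\int\Bigl(\lambda_0+\sum_b\lambda_b1_{H^b}\Bigr)^2dP-\frac12\sum_bv_b\lambda_b'^2 .$$
Hence $\langle1\rangle$, multiplied by the Jacobian of $(x,z)\mapsto\xi$, tends to a product $\varphi(x)\prod_b\varphi_b(z_b)$ of normal probability densities.

If $b$ is a block, then $n\alpha_b\Gamma_b$ tends to the value of $V$ at $H^b$.

If $b$ is split and $l\in b$, balance gives
$$\Gamma_l=\mathrm i\,E_{H_l}\bigl[\gamma_{H_l}(Y_1)\tau(Y_1)\bigr]+O\bigl(E_{H_l}[\omega(Y_1)\tau(Y_1)^2]\bigr).$$
The remainder is $O(1/(n\alpha_b))$. In the main term, all parts of $\tau$ other than the one containing $\lambda_b'$ contribute $O(n^{-1/2})$. Thus $\sqrt{n\alpha_b}\,\Gamma_l\to\mathrm ic_l\lambda_b'$. Up to sign, $c_l$ is the integral of $\gamma_{H^b}f/g_{H^b}$ over a half-line of $\partial H^b$ ending at $\bar y_{H^b}$. In particular, $c_l$ does not depend on $(x,z)$.

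Splitting $b$ therefore replaces $\varphi_b$ by a constant multiple of $\varphi_b''$, whose integral is zero. Only $\mathcal P=\mathcal M$ contributes to the limit, and it gives the stated product. $\Box$

**Proposition 5.** *Under (7), uniformly over central levels,*
$$E[Z_{k_1}\cdots Z_{k_m}]=\sum_{\mathcal M}\prod_{\{i<j\}\in\mathcal M}\Bigl(2n\log\frac n{1+|k_i-k_j|}\int_0^\pi V(\theta,k_i/n)\,d\theta\Bigr)+o\bigl((n\log n)^{m/2}\bigr).$$
*The sum runs over all perfect matchings and is empty for odd $m$.*

**Proof:** For $m=1$, Proposition 3 gives $EZ_{k_1}=O(\sqrt n)$, and (8) has no error term. For $m\ge2$ we integrate along nearest neighbours, a device familiar from Coulomb gas estimates; compare Junnila, Saksman and Webb (2020).

Let $i^*$ minimize $\alpha_{ij}$ over $j\ne i$. Proposition 3 gives $|R|\le C\prod_i(1+n\alpha_{ii^*})^{-1/2}$. Apart from ties, which form a null set, the map $i\mapsto i^*$ has only cycles of length two. Fix this map and integrate its leaves successively. Each index outside a cycle contributes $O(n^{-1/2})$, and each cycle contributes $O(\log n/n)$. Unless the map is a perfect matching, the total is $o((\log n/n)^{m/2})$.

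For a perfect matching the bound reads $|R|\le C\prod_b(1+n\alpha_b)^{-1}$. We measure errors relative to $(\log n/n)^{m/2}$. Angles that violate the condition on the leaders contribute $O(\eta)$. Angles with some $\alpha_b>1/\log n$ contribute $O(\log\log n/\log n)$. On the remaining set, Proposition 3 gives
$$|R|\le C_\eta\prod_{b=\{i,j\}}\bigl(1+|k_i-k_j|+n\alpha_b\bigr)^{-1}.$$
So the other irregular angles contribute $O_\eta(\log\log n/\log n)$.

On the regular set apply Proposition 4. There the integral of $1/\alpha_b$ over $\theta_j$ equals $2\log(n/(1+|k_i-k_j|))+O(\log\log n)$. Insert this in (8), and let $n\to\infty$ and then $\eta\to0$. $\Box$

**Proof of Theorem 1:** Define
$$\beta^*_H(y)=\bigl(h_H(\bar y_H)-w_H\bigr)\Bigl(1-\frac{|y-\bar y_H|}{E_H|Y_1-\bar y_H|}\Bigr).$$
Both $B_k(\beta^*)$ and $A_k-B_k(w)-B_k(\beta^*)$ are balanced. The charge of the second vanishes at $\bar y_H$. By Proposition 5 with $m=2$, its second moment is $o(n\log n)$.

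For each $u$, the variable $P(H_k(u))$ is the $(k+1)$-th order statistic of $n$ uniform variables. Since $w$ is Lipschitz in $s$, Minkowski's inequality gives $\operatorname{Var}B_k(w)=O(n)$. Also $EB_k(\beta^*)=O(\sqrt n)$. Consequently
$$A_k-EA_k=B_k(\beta^*)+o_{L^2}\bigl(\sqrt{n\log n}\bigr).$$

The statistic $B_k(\beta^*)$ has $\sigma=0$, so Proposition 5 applies to it for every $m$. Its mixed moments are asymptotically those of a centered normal vector. The method of moments gives joint asymptotic normality of the $A_k$ along every subsequence on which their normalized covariances converge.

Reversing the normals that lie outside $U$ gives $e_k=A_k+A_{n-2-k}$, up to the negligible restriction to $\mathcal H$. For $B_k(\beta^*)$ we have
$$\gamma_H(\bar y_H)/g_H=E_H|Y_1-\bar y_H|-\tfrac12E_H|Y_1-Y_2|.$$
The halfspaces $H(-u,\kappa)$ and $H(u,1-\kappa)$ have the same boundary, so $2\int_0^\pi(V(\theta,\kappa)+V(\theta,1-\kappa))\,d\theta=v(\kappa)$. Adding the four covariances proves the covariance formula, and the limit law follows by passing to subsequences. $\Box$

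## 5 Dimension $p>2$

Here the counts at nearby levels have almost the same fluctuations. This allows us to average over levels and then use the theory of U-statistics. Write $[\![T]\!]=n^{3/2-p}\sqrt{\operatorname{Var}T}$.

**Proposition 6.** *If $k/n\to\kappa$ and $l/n\to\kappa\in(0,1)$, then $[\![e_k]\!]=O(1)$ and $[\![e_k-e_l]\!]\to0$.*

**Proof:** Decompose $A_k=Z_k+B_k(w)$, where $Z_k=A_k-B_k(w)$ is balanced.

The uniform order statistics $S_k=P(H_k(u))$ satisfy $\operatorname{Var}S_k\le1/n$ and $\operatorname{Var}(S_k-S_l)\le|k-l|/n^2$. Uniformly in $u$, and with the restriction to $\mathcal H$ understood,
$$w_{H(u,S_k)}=w_{H(u,k/n)}+\partial_sw_{H(u,\kappa)}\,(S_k-k/n)+o_{L^2}(n^{-1/2}).$$
Hence both assertions hold for $B_k(w)$.

For $Z$, it suffices to show that $n^{3-2p}E[Z_kZ_l]$ tends to a finite limit that depends only on $\kappa$. Applying this to the pairs $(k,k)$, $(k,l)$ and $(l,l)$ then gives $E(Z_k-Z_l)^2=o(n^{2p-3})$.

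By (8), the quantity in question is $n\int R+o(1)$. The angle $\alpha=\alpha_{12}$ has density $O(\alpha^{p-2})$. Proposition 3 therefore gives $n\int|R'|=O(\log n/n)$. It also gives $n|R_{\mathcal P}|\le C/\alpha$, which is integrable because $p>2$. By dominated convergence we may fix $u_1\ne\pm u_2$.

Substitute $\xi=\sqrt n\,x$ and $t=\lambda/\sqrt n$. As in Proposition 4, majorants are supplied by Proposition 2 and (10). With $H^i=H(u_i,\kappa)$ and $\tau_\lambda=\lambda_0+\lambda_11_{H^1}+\lambda_21_{H^2}$, the exponent in (5) tends to $-\mathrm i(\lambda_1x_1+\lambda_2x_2)-\frac12\int\tau_\lambda^2\,dP$. Further,
$$\sqrt n\,\Gamma_i\to\mathrm i\,E_{H^i}\bigl[\gamma_{H^i}(Y_1)\tau_\lambda(Y_1)\bigr],\qquad n\Gamma_{\{1,2\}}\to\frac1{g_{H^1}g_{H^2}\sin\alpha}\int_{\partial H^1\cap\partial H^2}\gamma_{H^1}\gamma_{H^2}f .$$
These limits depend on the sequences $k$ and $l$ only through $\kappa$. $\Box$

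**Proof of Theorem 2:**

*Step 1: Linearization.* Let $\phi$ be a smooth probability density supported in $[\kappa-\eta,\kappa+\eta]\subset(0,1)$. With $P_n$ the empirical distribution, put
$$T_\phi=\frac1n\sum_l\phi(l/n)\,e_l=\frac1n\sum_{H\text{ observational}}\phi(P_n(H)).$$
Replace each summand by $\phi(P(H))+\phi'(P(H))(P_n(H)-P(H))$. By the Vapnik–Chervonenkis inequality, the total error is $O_{L^2}(n^{p-2}\log n)$.

Up to $O(n^{p-2})$, what remains is a combination of two U-statistics with bounded kernels, of orders $p$ and $p+1$. The projection theorem of Hoeffding (1948) gives
$$T_\phi-ET_\phi=n^{p-2}\sum_j\psi_\phi(X_j)+o_{L^2}(n^{p-3/2})$$
with a centered $\psi_\phi\in L^2(P)$. For bounded continuous centered $\chi$, the Blaschke–Petkantschin formula yields
$$\int\psi_\phi\chi\,dP=\iint\Bigl(\phi(s)\,E_H[h_H(Y_1)\chi(Y_1)]+\phi'(s)\,w_H\int_H\chi\,dP\Bigr)ds\,du=\int\phi(s)L_s(\chi)\,ds .$$
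The last equality is integration by parts, using $\partial_s\int_H\chi\,dP=E_H\chi(Y_1)$.

By Proposition 6 and a diagonal argument,
$$\epsilon(\eta):=\limsup_n\ \max_{|l/n-\kappa|\le\eta}[\![e_k-e_l]\!]\to0\qquad\text{as }\eta\to0 .$$
As $n^{-1}\sum_l\phi(l/n)\to1$, we get $\limsup_n[\![e_k-T_\phi]\!]\le\epsilon(\eta)$. Any two of the functions $\psi_\phi$ are thus within $2\epsilon(\eta)$ of each other in $L^2(P)$. As $\eta\to0$ they converge to a function $\psi_\kappa$, which satisfies the asserted expansion. Continuity of $L_s(\chi)$ in $s$ identifies it.

*Step 2: The variance is positive.* Suppose that $\psi_\kappa=0$. Then $L_\kappa(\chi)=L_\kappa(1)\int\chi\,dP$ for all bounded continuous $\chi$.

Fix $u_0\in S^{p-1}$ and put $H_\pm=H(\pm u_0,\kappa)$. Take a smooth $\chi_0\ge0$, compactly supported in the interior of the support of $P$, with $\chi_0(\bar y_{H_+})>0$. Set $\chi_\lambda(x)=\chi_0(x)e^{\mathrm i\lambda u_0^\top x}/f(x)$. As $\lambda\to\infty$, the integral $\int\chi_\lambda\,dP$ decreases faster than any power. We show that $L_\kappa(\chi_\lambda)$ does not.

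Let $H=H(u,\kappa)$, let $\alpha$ be the angle between $\partial H$ and $u_0^\perp$, and put $b_H=(h_H-w_H)\chi_0/g_H$. Integration by parts along $\partial H$ gives, for every $N$,
$$\int_{\partial H}b_H(y)e^{\mathrm i\lambda u_0^\top y}dy=O\bigl((1+\lambda\alpha)^{-N}\bigr).$$
One additional integration by parts, in the direction $u_0$, gives $\int_H\chi_\lambda\,dP=O(\lambda^{-1}(1+\lambda\alpha)^{-N})$. So the second part of $L_\kappa(\chi_\lambda)$ is $O(\lambda^{-p})$.

In the first part, near $u_0$, write $u=u_0+z/\lambda+O(|z|^2/\lambda^2)$ with $z\perp u_0$. By (2), for fixed $z$ and bounded $y\in\partial H$,
$$\lambda u_0^\top y=\lambda q(u_0,\kappa)+z^\top(\bar y_{H_+}-y)+o(1).$$
The neighbourhood of $-u_0$ is treated in the same way. Dominated convergence and Fourier inversion give
$$\Bigl(\frac\lambda{2\pi}\Bigr)^{p-1}L_\kappa(\chi_\lambda)=e^{\mathrm i\lambda q(u_0,\kappa)}\,b_{H_+}(\bar y_{H_+})+e^{-\mathrm i\lambda q(-u_0,\kappa)}\,b_{H_-}(\bar y_{H_-})+o(1).$$
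By (1), the first coefficient is positive and the second is nonnegative. The two phases agree for arbitrarily large $\lambda$, so the right side does not tend to zero. This contradiction shows that $\psi_\kappa\ne0$.

*Step 3: $k$-sets.* We use the standard device of assigning each cell of an arrangement to its lowest vertex. For related identities, see Andrzejak and Welzl (2003).

In the space of affine functions $z$ on $\mathbb R^p$, the equations $z(X_j)=0$ define an arrangement. Its open cells with $k$ positive signs correspond to the $k$-sets. Its rays correspond to the observational halfspaces.

Fix points $o\ne o'$ and put $\Phi(z)=z(o)+\mathrm iz(o')$. Almost surely $o$, $o'$ and the data are in general position. The kernel of $\Phi$ has dimension $p-1$, so it meets only $O(n^{p-2})$ cells. Every other cell is mapped onto a sector of angle less than $\pi$, and it has exactly one extreme ray that minimizes $\arg\Phi$.

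Conversely, let $z$ be a ray, with observations $y_1,\dots,y_p$ on its hyperplane. The linear form $z'\mapsto\operatorname{Im}(\Phi(z')/\Phi(z))$ equals $\sum_lc_lz'(y_l)$, with all $c_l\ne0$. So $z$ is the minimizing ray of exactly one adjacent cell, the one that has the sign of $c_l$ at each $y_l$. The number $\iota$ of positive $c_l$ depends only on the halfspace and on $y_1,\dots,y_p$.

It follows that $a_k=A_k'+O(n^{p-2})$, where $A_k'$ counts the observational halfspaces that contain $k-\iota$ observations. As before, we restrict this count to $\mathcal H$.

Formula (8) holds for $A_k'-A_k$ with $m=2$. One takes $\sigma=1$ and $\beta=0$, and inserts the factor $e^{\mathrm i\iota t_i}-1$ beside the volume $\Delta$ belonging to $H_i$. Then $|\Gamma_i(t-\mathrm it^*)|$ is at most a constant times the jump of $e^{\mathrm i\tau+\tau^*}$ across $\partial H_i$. Proposition 1 again gives (12), so Propositions 2 and 3 remain valid.

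Now repeat the limit computation of Proposition 6. This time $n\Gamma_{\{1,2\}}\to0$. For almost every $u_i$, the factor $\sqrt n\,\Gamma_i$ tends to a constant multiple of $\lambda_i$. The limiting integrand in $x$ is thus a multiple of the mixed derivative $\partial_1\partial_2$ of a normal density, and its integral is zero. Hence $E(A_k'-A_k)^2=o(n^{2p-3})$.

The last assertion of the theorem follows from the central limit theorem for i.i.d. random vectors. $\Box$

## 6 Concluding remarks

Under (F1) or (F2), Theorems 1 and 2 describe the length of the complete list of relevant hyperplanes at a fixed depth $\kappa$. Its relative standard deviation has exact order $n^{-1/2}$ in every dimension $p>2$, although the list has order $n^{p-1}$ entries. In the plane the order is $\sqrt{\log n/n}$.

The two cases also differ in their dependence on the level. For $p>2$, levels that are $o(n)$ apart have asymptotically the same fluctuations. For $p=2$ and $\kappa<1/2$, levels that are $\sqrt n$ apart already have limiting correlation $1/2$.

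The proofs give no rate of convergence, and they do not cover heavy tails such as those of the Student and Cauchy distributions simulated by LMM. Nor do they cover the range $k\to\infty$, $k=o(n)$, which lies between the present results and the limit theorems for random polytopes.
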